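# Relative Information Gain and Gaussian Process Regression with Random Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flynn (2025) bounded the excess risk of Gaussian process regression by the relative information gain, assuming deterministic inputs, a target in the reproducing kernel Hilbert space and a tempered posterior. We remove all three restrictions. Our high-probability bound holds for every bounded kernel, every distribution of independent inputs, every sample size and every learning rate. Its complexity term is the relative information gain of the observed kernel matrix, with no additional logarithm of the sample size or the effective dimension. For kernel ridge regression, a bound of this kind was previously known in expectation. We also identify the cost of random inputs in the dependence on the confidence level. It includes a term quadratic in $\log(1/\delta)$, which we show is unavoidable. The main step is to prove that gradient flow on the squared loss has exponentially little weight on the high degrees of the Hoeffding decomposition.

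## 1 Introduction

Suppose that we observe
$$y_i=f^\star(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where the inputs lie in a set $\mathcal X$ and the noise is $\sigma$-sub-Gaussian. Let $k$ be a measurable kernel on $\mathcal X$ with separable reproducing kernel Hilbert space (RKHS) $\mathcal H$, and let $K_n$ be the kernel matrix of the inputs.

Given a scale $\alpha>0$ and a learning rate $\eta>0$, the posterior $Q_{n,\eta,\alpha}$ has density proportional to $\exp(-\eta\sum_i(f(x_i)-y_i)^2)$ with respect to the prior $\mathcal{GP}(0,\alpha k)$. The choice $\eta=1/(2\sigma^2)$ gives the Bayesian posterior. With $\zeta:=2\eta\alpha$, the posterior mean is the kernel ridge regression estimate
$$\hat f=\arg\min_{f\in\mathcal H}\Big\{\sum_{i=1}^n(f(x_i)-y_i)^2+\tfrac1\zeta\|f\|_{\mathcal H}^2\Big\}.$$

The effective dimension and the relative information gain are
$$d_n(\zeta):=\operatorname{tr}\big(\zeta K_n(I+\zeta K_n)^{-1}\big),\qquad \gamma_n(\zeta,\zeta'):=\frac12\log\frac{\det(I+\zeta K_n)}{\det(I+\zeta'K_n)}.$$
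The second quantity was introduced by Flynn (2025), whose Proposition 3 gives
$$d_n(\zeta)\le4\gamma_n(\zeta,\zeta/2)\le2d_n(\zeta).\tag{1}$$

Let $\rho$ be the average of the laws of $x_1,\dots,x_n$, and define the excess risk $R(f):=\|f-f^\star\|^2_{L^2(\rho)}$. This is the in-sample error for deterministic inputs and the out-of-sample error for i.i.d. inputs. Theorem 5 of Flynn (2025) states that, with probability at least $1-\delta$,
$$\int R\,dQ_{n,\eta,\alpha}\le\frac{2\gamma_n(2\eta\alpha,2\beta\alpha)+\frac1{2\alpha}\|f^\star\|_{\mathcal H}^2+2\log\frac1\delta}{n(\eta-2\sigma^2\eta^2-\beta-2\sigma^2\beta^2)}.\tag{2}$$
It requires deterministic inputs, an invertible $K_n$, a target $f^\star\in\mathcal H$, and a $\beta>0$ that makes the denominator positive. The last requirement excludes the Bayesian posterior. Flynn asks how far such bounds extend to random design and to misspecified models. This paper answers both questions.

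### 1.1 Contributions

Let $\kappa$ be a bound on $k(x,x)$. Throughout, $\delta\in(0,1)$ and
$$L:=\zeta\kappa,\qquad\ell:=\log(e/\delta),\qquad\gamma:=\gamma_n(\zeta,\zeta/2),\qquad\Gamma:=1+L(1+L)\ell.$$
The letter $C$ denotes an absolute constant that may change from line to line. For the Bayesian posterior, $L=\alpha\kappa/\sigma^2$ is the ratio of the prior variance to the noise variance. It does not shrink with $n$ unless the prior is rescaled.

Our main result, Theorem 3, extends (2) to arbitrary independent inputs, all learning rates and all $f^\star\in L^2(\rho)$. For the Bayesian posterior with $f^\star\in\mathcal H$ and $L\le1$, it reads
$$\int R\,dQ_{n,\eta,\alpha}\le\frac Cn\Big[\sigma^2\big(\gamma+\ell+L\ell^2\big)+\Big(\frac{\sigma^2}\alpha+\kappa\ell\Big)\|f^\star\|_{\mathcal H}^2\Big].\tag{3}$$
Each of the five terms is necessary. Two of them, $\sigma^2L\ell^2$ and $\kappa\ell\|f^\star\|^2_{\mathcal H}$, have no counterpart in (2). In particular, (2) fails for random design even after multiplication by a constant.

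Theorem 4 treats responses that follow no model. It shows that the usual condition $L\log(\text{effective dimension}/\delta)\lesssim1$ can be replaced by $L\ell\lesssim1$.

### 1.2 Outline

Section 2 reviews earlier work. Section 3 bounds the posterior variance. Section 4 contains the excess risk bounds, a sketch of their proof and the lower bounds. Section 5 derives rates of convergence. Full proofs are in the appendices.

## 2 Related Work

### 2.1 Risk Bounds with Random Design

Write $\bar d_1$ for the population effective dimension, defined in Section 3. The closest result is Theorem 1 of Mourtada and Rosasco (2022). For i.i.d. inputs and a well-specified model, it gives
$$n\,\mathbb ER(\hat f)\le(1+L)\sigma^2\bar d_1+(1+L)^2\inf_{f\in\mathcal H}\big\{nR(f)+\tfrac1\zeta\|f\|_{\mathcal H}^2\big\}.$$
Those authors note that exchangeability arguments such as theirs generally give bounds in expectation rather than deviation bounds. Markov's inequality costs a factor $1/\delta$. Theorem 3 has the same powers of $L$ and a polylogarithmic dependence on $1/\delta$, which is optimal for bounded $L$.

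The standard deviation bounds compare the empirical and population covariances in every direction.

- Caponnetto and De Vito (2007) need a minimum sample size, and their whole bound is multiplied by $\ell^2$.
- Hsu, Kakade and Zhang (2014, Theorem 2) obtain finer terms and better constants than ours, under a condition on leverage scores. If one knows only that $k(x,x)\le\kappa$, that condition becomes $L\log((1+\bar d_1)/\delta)\lesssim1$. For a fixed prior, this eventually fails whenever $\bar d_1\to\infty$.
- The condition can be traded for a factor that grows with $\bar d_1$, as in Guo, Lin and Zhou (2017) or Lemma 10 below. Section 3.1 shows that a comparison in every direction must incur such a factor.

Steinwart, Hush and Scovel (2009) study clipped estimates with bounded responses. Van der Vaart and van Zanten (2011) obtain posterior contraction rates from the concentration function. Uniform stability gives dimension-free deviation bounds (Klochkov and Zhivotovskiy, 2021), and Nguyen-Cung and Nguyen (2026) removed the factor $\log n$ from the underlying moment inequality. However, the stability parameter of ridge regression scales with $L$, so these bounds do not tend to zero for a fixed prior.

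We know of no earlier deviation bound for $\hat f$ of the order (3) that holds for all bounded kernels and input distributions.

### 2.2 PAC-Bayesian Bounds and Other Tools

Our variance bound uses the localisation technique of Catoni (2007), with the Cauchy–Schwarz step used by Flynn (2025). We apply it to the inputs instead of the noise. PAC-Bayesian lower bounds on Gram matrices appear in Audibert and Catoni (2011) and Oliveira (2016). The expected determinant calculation is familiar from Marcus, Spielman and Srivastava (2015).

Our bias bound uses the decomposition of Hoeffding (1948). Splitting a random matrix into parts that raise, lower and preserve degree is the Fock space approach to matrix concentration; see Bandeira et al. (2026). It is also known that matrix concentration becomes dimension-free on a fixed vector; see, for example, Chen (2021). We need such an estimate for a vector that depends on the whole sample. We obtain it by applying the exponential weights of Gaffney (1959) and Davies (1992) to the degree.

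The eigenvalue splitting in Section 5 follows Vakili, Khezeli and Picheny (2021) and Flynn (2025). Janz, Akhavan and Tsybakov (2026) give sharp worst-case bounds on $d_n$, which can be inserted into our theorems through (1).

## 3 Posterior Variance and Relative Information Gain

The following assumption covers fixed design, random design and combinations of the two.

**Assumption 1.** The inputs are independent. Every input that is not deterministic satisfies $k(x_i,x_i)\le\kappa$ almost surely.

For fixed design we may take $\kappa=0$, so that $L=0$ and $\Gamma=1$. Define
$$\phi_i:=\sqrt\zeta\,k(x_i,\cdot),\qquad S:=\sum_{i=1}^n\phi_i\otimes\phi_i,\qquad\Sigma:=\mathbb ES,\qquad G:=(I+S)^{-1}.$$
The non-zero eigenvalues of $S$ are those of $\zeta K_n$. Let $\bar d_t:=\operatorname{tr}(\Sigma(\Sigma+tI)^{-1})$. We write $\|\cdot\|$ for the norm of $\mathcal H$, and $\|v\|_A^2:=\langle v,Av\rangle$.

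If $f=\sqrt\zeta\,\theta$, then $f(x_i)=\langle\theta,\phi_i\rangle$ and $n\|f\|^2_{L^2(\rho)}=\|\theta\|_\Sigma^2$. In these coordinates $\hat f$ corresponds to $\hat\theta=G\sum_iy_i\phi_i$. The posterior variance at $x$ is $\alpha\|k(x,\cdot)\|_G^2$. Hence
$$n\int R\,dQ_{n,\eta,\alpha}=nR(\hat f)+\frac1{2\eta}\operatorname{tr}(\Sigma G).\tag{4}$$
For fixed design, $\operatorname{tr}(\Sigma G)=d_n(\zeta)$. For random design this trace is not observable, but the relative information gain still controls it.

**Proposition 1.** *Under Assumption 1, for every $c\in(0,1)$,*
$$\mathbb E\exp\Big(\frac12\Big(\frac1{1+L}-c\Big)\operatorname{tr}(\Sigma G)-\gamma_n(\zeta,c\zeta)\Big)\le1.\tag{5}$$
*Moreover, with probability at least $1-\delta$,*
$$\operatorname{tr}(\Sigma G)\le8(1+3L)(\gamma+\ell)\qquad\text{and}\qquad\bar d_{1+3L}\le12(\gamma+\ell).$$

The proof is in Appendix A. In the other direction, operator convexity gives $\mathbb EG\succeq(I+\Sigma)^{-1}$. So for every kernel and design,
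$$\mathbb E\operatorname{tr}(\Sigma G)\ge\bar d_1\ge\mathbb Ed_n(\zeta)\ge2\,\mathbb E\gamma.\tag{6}$$

### 3.1 Illustrative Examples

Let $k(x,x')=\mathbf 1\{x=x'\}$, with i.i.d. inputs that are uniform on $D$ points. Then $L=\zeta$ and $\Sigma=(Ln/D)I$.

If $D=2n$, at least $n$ points are unobserved. Thus $\operatorname{tr}(\Sigma G)\ge Ln/2\ge L\gamma$, and the linear dependence on $L$ in Proposition 1 is necessary.

If $\zeta=1$ and $n=\lfloor\frac12D\log D\rfloor$, then some point is unobserved with probability tending to one. On that event, $\Sigma\preceq\Lambda(I+S)$ forces $\Lambda\ge n/D\sim\frac12\log D$. A comparison of $\Sigma$ with $I+S$ in every direction therefore loses a logarithm of the dimension.

## 4 Excess Risk Bounds for Gaussian Process Regression

**Assumption 2.** The target satisfies $f^\star\in L^2(\rho)$. For all $a\in\mathbb R^n$, the noise satisfies $\mathbb E[\exp(a^\top\varepsilon)\mid x_1,\dots,x_n]\le\exp(\sigma^2\|a\|_2^2/2)$.

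The main difficulty is the bias. The second example shows that there can be directions in which $S$ is much smaller than $\Sigma$. The operator $G$ does not shrink these directions, so the error could concentrate on them. The next result bounds this effect independently of the dimension.

Let $z_1,\dots,z_n$ be independent random variables such that $x_i$ is a function of $z_i$. We call a random vector *additive* if it has the form $\sum_ib_i(z_i)$ with square-integrable, $\mathcal H$-valued summands.

**Proposition 2.** *Suppose that Assumption 1 holds.*

*(a) Fix $\theta\in\mathcal H$ and $g\in L^2(\rho)$, and let $U:=\|\theta\|^2+\sum_ig(x_i)^2$. With probability at least $1-\delta$,*
$$\Big\|G\Big(\theta+\sum_ig(x_i)\phi_i\Big)\Big\|_{I+\Sigma}^2\le C\,\Gamma\,(U+\mathbb EU).$$

*(b) Let $b$ be additive, and let $V:=\|b\|^2_{(I+\Sigma)^{-1}}$. With probability at least $1-\delta$,*
$$\|Gb\|_{I+\Sigma}^2\le C\,\Gamma^2\,(V+\mathbb EV).$$

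The proof, in Appendix B, has three steps.

1. If a random vector has Hoeffding degree at most $m$, then $\|v\|_\Sigma^2\lesssim\|v\|_S^2+(1+Lm)\|v\|^2$, up to an error that is exponentially small in $m$.
2. The gradient flow $\dot v_t=b-Sv_t$ nearly has low degree. Its weight above degree $m$ decays exponentially in $m/(1+Lt)$.
3. Ridge regression averages this flow, since $G(v_0+b)=\int_0^\infty e^{-t}v_t\,dt$. The weight $e^{-t}$ absorbs the losses at large $t$.

For $f_0\in\mathcal H$, define the approximation term
$$\mathcal A_n(f_0):=\frac1\zeta\|f_0\|_{\mathcal H}^2+nR(f_0)+\sum_{i=1}^n(f_0(x_i)-f^\star(x_i))^2.$$
Combining Propositions 1 and 2 gives the main result.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. For any $n\ge1$, $\eta>0$, $\alpha>0$, $\delta\in(0,1)$ and $f_0\in\mathcal H$, with probability at least $1-\delta$,*
$$\int R\,dQ_{n,\eta,\alpha}\le\frac Cn\Big[(1+L)\Big(\sigma^2+\frac1\eta\Big)\big(\gamma_n(2\eta\alpha,\eta\alpha)+\ell\big)+\sigma^2L\ell^2+\big(1+L(1+L)\ell\big)\mathcal A_n(f_0)\Big].$$
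*On the same event, $R(\hat f)$ satisfies this bound with $1/\eta$ replaced by $0$.*

If $f^\star\in\mathcal H$, then $\mathcal A_n(f^\star)=\|f^\star\|^2_{\mathcal H}/\zeta$, which gives (3). In general, the sum in $\mathcal A_n(f_0)$ has mean $nR(f_0)$. If $|f_0-f^\star|\le a$, Bernstein's inequality bounds that sum by $2nR(f_0)+2a^2\ell$ with probability at least $1-\delta$.

Theorem 3 contains (2) up to an absolute constant when $\delta\le1/e$: take $L=0$ and $f_0=f^\star$. In that case the proof reduces to a standard fixed design calculation, whose explicit constants give at most $3/4$ of the right-hand side of (2). Both claims are checked in Appendix B.3.

The second part of Proposition 2 gives a bound without a noise model.

**Theorem 4.** *Let $(x_i,y_i)$ be i.i.d., with $k(x_1,x_1)\le\kappa$ almost surely and $\mathbb Ey_1^2<\infty$. Let $f_\zeta$ minimise $n\mathbb E(f(x_1)-y_1)^2+\|f\|^2_{\mathcal H}/\zeta$ over $\mathcal H$. If $|y_1-f_\zeta(x_1)|\le a$ almost surely, then with probability at least $1-\delta$,*
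$$\int\|f-f_\zeta\|^2_{L^2(\rho)}\,dQ_{n,\eta,\alpha}(f)\le C\Big(\Gamma^3a^2+\frac{1+L}\eta\Big)\frac{\gamma+\ell}n.$$

When $L\ell\le1$ we have $\Gamma\le3$, however large the effective dimension is.

### 4.1 Lower Bounds

The two new terms in (3) already appear for a kernel of rank one, where $\gamma\le\frac12\log2$.

**Proposition 5.** *Let $\kappa>0$ and $k(x,x')=xx'$ on $[-\sqrt\kappa,\sqrt\kappa]$. Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the inputs, and let $0<t\le n$.*

*(a) There is an i.i.d. design with the following property. For every $a>0$ and every estimator $\tilde f$, one of the targets $f^\star(x)=\pm ax$ gives $nR(\tilde f)\ge\kappa t\|f^\star\|^2_{\mathcal H}/2$ with probability at least $e^{-t}/2$.*

*(b) If $t\ge12\max(1,1/L)$, there is an i.i.d. design for which $f^\star=0$ gives $nR(\hat f)\ge\sigma^2Lt^2/162$ with probability at least $e^{-t}$.*

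By (4), both lower bounds also apply to the posterior.

The other three terms in (3) are needed even for fixed design. For $\sigma^2\gamma$, this follows from (4) and (6). For the remaining two, use the same kernel with $n\ge1/L$ and every input equal to $(n\zeta)^{-1/2}$. Then $nR(\hat f)$ has the law of $\frac14(\sigma Z+\|f^\star\|_{\mathcal H}/\sqrt\zeta)^2$, where $Z$ is standard normal.

## 5 Rates of Convergence

### 5.1 Bounds on the Relative Information Gain

Let $\xi_1\ge\xi_2\ge\cdots$ be the eigenvalues of the integral operator of $k$ on $L^2(\rho)$. The non-zero eigenvalues of $\Sigma$ are then $n\zeta\xi_j$. Because the spectrum is taken with respect to the input distribution, no bound on the eigenfunctions is needed.

**Proposition 6.** *Under Assumption 1, for every integer $D\ge0$, with probability at least $1-\delta$,*
$$2\gamma\le D\log2+n\zeta\sum_{j>D}\xi_j+\log\tfrac1\delta.$$

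### 5.2 Rates of Convergence

**Corollary 7.** *Suppose that Assumptions 1 and 2 hold, $f^\star\in\mathcal H$ and $\eta>0$ is fixed. Each bound below holds with probability at least $1-\delta$, with constants independent of $n$ and $\delta$.*

*(a) If $\xi_j\le cj^{-p}$ with $p>1$, and $\alpha=n^{-1/(1+p)}$, then*
$$\int R\,dQ_{n,\eta,\alpha}=O\Big(n^{-\frac p{1+p}}+\frac{\ell+\alpha\ell^2}n\Big).$$

*(b) If $\xi_j\le c\exp(-c'j^q)$ with $c'>0$ and $q\in(0,1]$, and $\alpha=1$, then*
$$\int R\,dQ_{n,\eta,\alpha}=O\Big(\frac{\log^{1/q}n+\ell^2}n\Big).$$

For fixed $\delta$, these are the rates and prior scales of Flynn (2025). They now hold out of sample, for the Bayesian posterior, and without bounded eigenfunctions.

## 6 Discussion

The relative information gain of the observed inputs controls the out-of-sample risk of Gaussian process regression for every bounded kernel. For a well-specified model with bounded $L$, random inputs add two terms to the fixed design bound, and both are necessary.

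Some questions remain. Our constant $C$ is large, and we have not optimised it. For large $L$, the bias term grows as $L^2$, as it does in the bound of Mourtada and Rosasco, and we do not know whether this is necessary. We also do not claim that the power of $\Gamma$ in Theorem 4 is optimal. Finally, the proof uses independence throughout and does not cover adaptively chosen inputs.

## Appendix A. Proof of Proposition 1

In all appendices, $X_i:=\phi_i\otimes\phi_i$ and $\Sigma_i:=\mathbb EX_i$. Let $\mathcal I$ be the set of indices of non-deterministic inputs, so that $\|\phi_i\|^2\le L$ for $i\in\mathcal I$.

It suffices to prove (5) for $\mathcal H=\mathbb R^D$. Indeed, project each $\phi_i$ onto the first $D$ vectors of an orthonormal basis. As $D\to\infty$, the projected $S$ and $\Sigma$ converge in trace norm, and Fatou's lemma applies.

Let $P$ and $Q$ be the complex Gaussian laws on $\mathbb C^D$ with densities
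$$\pi^{-D}\det(I+c\Sigma)\,e^{-w^*(I+c\Sigma)w}\qquad\text{and}\qquad\pi^{-D}\det(I+S)\,e^{-w^*(I+S)w}.$$
Put $\psi_i(w):=-\log\mathbb E\exp(-|\phi_i^\top w|^2)$ and
$$M_1:=\int e^{\sum_i\psi_i(w)-w^*Sw}\,dP=\frac{\det(I+c\Sigma)}{\det(I+S)}\int e^{\sum_i\psi_i(w)-cw^*\Sigma w}\,dQ.$$
Independence and Tonelli's theorem give $\mathbb EM_1=1$.

For a fixed $\phi$, the variable $|\phi^\top w|^2$ is exponential under $Q$ with mean $q=\|\phi\|_G^2\le\|\phi\|^2$. Thus $\int(1-e^{-|\phi^\top w|^2})\,dQ=q/(1+q)$. For $i\in\mathcal I$, apply this to an independent copy of $\phi_i$ and use $-\log u\ge1-u$. This gives
$$\int\psi_i\,dQ\ge\frac{\operatorname{tr}(\Sigma_iG)}{1+L}.$$
For $i\notin\mathcal I$, the left-hand side equals $\operatorname{tr}(\Sigma_iG)$, so the inequality still holds. By Jensen's inequality,
$$M_1\ge\frac{\det(I+c\Sigma)}{\det(I+S)}\exp\Big(\Big(\frac1{1+L}-c\Big)\operatorname{tr}(\Sigma G)\Big).$$

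For any fixed positive-definite matrix $H$,
$$\mathbb E\det(H+cX_i)=\det(H)\big(1+c\operatorname{tr}(H^{-1}\Sigma_i)\big)\le\det(H+c\Sigma_i).$$
Applying this to one index at a time shows that $M_2:=\det(I+cS)/\det(I+c\Sigma)$ has mean at most one. By Cauchy–Schwarz, $\mathbb E\sqrt{M_1M_2}\le1$, which implies (5).

Now let $s:=1/(1+3L)$, so that $sL\le1/3$. Apply (5) with $s\zeta$ in place of $\zeta$ and $c=1/2$. By Markov's inequality, with probability at least $1-\delta$,
$$s\operatorname{tr}(\Sigma G)\le\operatorname{tr}\big(s\Sigma(I+sS)^{-1}\big)\le8\big(\gamma_n(s\zeta,s\zeta/2)+\ell\big)\le8(\gamma+\ell).$$
The last step holds because $u\mapsto(1+u)/(1+u/2)$ is increasing.

Finally, $H:=\Sigma(\Sigma+I/s)^{-1}$ satisfies $H\preceq I$ and $H\preceq s\Sigma$. On the same event, (1) gives
$$\bar d_{1+3L}=\operatorname{tr}(H(I-G))+\operatorname{tr}(HG)\le d_n(\zeta)+s\operatorname{tr}(\Sigma G)\le12(\gamma+\ell).\qquad\blacksquare$$

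## Appendix B. Excess Risk Bounds

### B.1 Auxiliary Lemmas

Let $\mathbb L$ be the Hilbert space of square-integrable $\mathcal H$-valued functions of $z_1,\dots,z_n$. Its inner product is $(u,v):=\mathbb E\langle u,v\rangle$ and its norm is $\|\cdot\|_{\mathbb L}$. The random operators $X_i$ and $S$ act pointwise, as bounded self-adjoint operators on $\mathbb L$.

Let $E_i$ integrate out $z_i$, and put $D_i:=I-E_i$. These are commuting orthogonal projections. Define
$$P_j:=\sum_{|J|=j}\ \prod_{i\in J}D_i\prod_{i\notin J}E_i,\qquad N:=\sum_iD_i=\sum_jjP_j.$$
The $P_j$ are mutually orthogonal projections with sum $I$, and they commute with every deterministic operator on $\mathcal H$. Write $P_{\le m}$ and $P_{>m}$ for their partial sums. A vector $v$ has *degree at most $m$* if $P_{\le m}v=v$. Additive vectors have degree at most one.

**Lemma 8.** *We have $S-\Sigma=B+B^*+M$, where $B$ maps the range of $P_j$ into that of $P_{j+1}$, $M$ maps it into itself, and*
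$$|(u,Bv)|\le\sqrt L\,\|N^{1/2}u\|_{\mathbb L}\|\Sigma^{1/2}v\|_{\mathbb L},\qquad|(u,Mv)|\le L\,\|N^{1/2}u\|_{\mathbb L}\|N^{1/2}v\|_{\mathbb L}.$$

*Proof.* Set $B:=\sum_{i\in\mathcal I}D_iX_iE_i$ and $M:=\sum_{i\in\mathcal I}D_i(X_i-\Sigma_i)D_i$. The decomposition follows from $E_iX_iE_i=\Sigma_iE_i$ and $D_i\Sigma_iE_i=0$. The mapping properties hold because $X_i$ commutes with $E_{i'}$ for $i'\ne i$. By Cauchy–Schwarz,
$$|(u,Bv)|^2\le\sum_{i\in\mathcal I}(D_iu,X_iD_iu)\sum_{i\in\mathcal I}(E_iv,\Sigma_iE_iv)\le L\,(u,Nu)\,(v,\Sigma v).$$
The bound on $M$ follows from Cauchy–Schwarz and $\|X_i-\Sigma_i\|_{\rm op}\le L$. ∎

For an integer $m\ge1$, define
$$r:=1+200Lm,\qquad A:=\Sigma+rI,\qquad\Delta:=A^{-1/2}(S-\Sigma)A^{-1/2}.\tag{7}$$
Let $\Pi$ be the random spectral projection of $\Delta$ for the interval $(-\infty,-1/2)$. Since $I+\Delta=A^{-1/2}(S+rI)A^{-1/2}\succeq0$, we have $I\preceq2(I+\Delta)+\Pi$. Therefore, for every $v\in\mathcal H$,
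$$\|v\|_\Sigma^2\le2\|v\|_S^2+r\|v\|^2+\|\Pi A^{1/2}v\|^2.\tag{8}$$

**Lemma 9.** *If $v$ has degree at most $m$, then $\|\Delta^mv\|_{\mathbb L}\le4^{-m}\|v\|_{\mathbb L}$ and $\|\Pi v\|_{\mathbb L}\le2^{-m}\|v\|_{\mathbb L}$.*

*Proof.* For $u$ and $w$ of degree at most $2m$, Lemma 8 gives
$$|(u,\Delta w)|\le\big(2\sqrt{2Lm/r}+2Lm/r\big)\|u\|_{\mathbb L}\|w\|_{\mathbb L}\le\tfrac14\|u\|_{\mathbb L}\|w\|_{\mathbb L}.$$
The operator $\Delta$ raises the degree by at most one. Taking $u=\Delta w$ shows that $\|\Delta w\|_{\mathbb L}\le\frac14\|w\|_{\mathbb L}$ whenever $w$ has degree at most $2m-1$. Iterating $m$ times proves the first claim. The second follows from the pointwise bound $\|\Pi v\|\le2^m\|\Delta^mv\|$. ∎

The next lemma is a standard consequence of matrix concentration (see Tropp, 2015). We derive it from Lemma 9 and use it only for the noise term.

**Lemma 10.** *With probability at least $1-\delta$, we have $\Sigma\preceq\Lambda(I+S)$, where $\Lambda:=2+200L\big(\ell+\log(1+\bar d_{1+3L})\big)$.*

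*Proof.* Write $\bar d:=\bar d_{1+3L}$ and take $m:=\lfloor\ell+\log(1+\bar d)\rfloor\ge1$. By independence,
$$\mathbb E\operatorname{tr}\Delta^2\le\sum_{i\in\mathcal I}\mathbb E\langle\phi_i,A^{-1}\phi_i\rangle^2\le\frac Lr\,\bar d_r\le\frac{\bar d}{200}.$$
Apply Lemma 9 to $\Delta e_j$, where $(e_j)$ is an orthonormal basis of $\mathcal H$, and sum over $j$. Since $m\ge\log((1+\bar d)/\delta)$,
$$\mathbb P(\Pi\ne0)\le4^{m+1}\mathbb E\operatorname{tr}\Delta^{2m+2}\le4^{1-m}\,\mathbb E\operatorname{tr}\Delta^2\le\delta.$$
When $\Pi=0$, the claim follows from (8). ∎

**Lemma 11.** *For every $u\in\mathbb L$ and every integer $q\ge0$,*
$$\|\Sigma^{1/2}P_{\le q}u\|_{\mathbb L}\le\|S^{1/2}u\|_{\mathbb L}+3\sqrt{L(q+1)}\,\|u\|_{\mathbb L}.$$

*Proof.* Put $u':=P_{\le q}u$, $a:=\|\Sigma^{1/2}u'\|_{\mathbb L}$, $s:=\|S^{1/2}u\|_{\mathbb L}$ and $c:=\sqrt{L(q+1)}\|u\|_{\mathbb L}$. The mapping properties in Lemma 8 give
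$$(u,Bu')=(P_{\le q+1}u,Bu'),\qquad(u,B^*u')=(u',Bu'),\qquad(u,Mu')=(u',Mu').$$
Hence $|(u,(S-\Sigma)u')|\le2ac+c^2$. The same bound holds with $u'$ in place of $u$, so $(u',Su')\le(a+c)^2$. By Cauchy–Schwarz,
$$a^2=(u,\Sigma u')\le(u,Su')+2ac+c^2\le s(a+c)+2ac+c^2.$$
Thus $a^2-c^2\le(a+c)(s+2c)$, which gives $a\le s+3c$. ∎

Now let $v_0$ and $b$ be additive, and define
$$v_t:=e^{-tS}v_0+\int_0^te^{-t'S}b\,dt'.$$
This solves $\dot v_t=b-Sv_t$, both pointwise and in $\mathbb L$. For $T\ge1$, put
$$F_T:=\|v_0\|^2+2\int_0^T|\langle v_t,b\rangle|\,dt,\qquad\bar F_T:=\|v_0\|_{\mathbb L}^2+2\int_0^T|(v_t,b)|\,dt.$$
The second quantity is deterministic, and $\bar F_T\le\mathbb EF_T$. Differentiating the squared norms shows that, for $t\le T$,
$$\|v_t\|^2+2\int_0^t\|v_{t'}\|_S^2\,dt'\le F_T,\qquad\|v_t\|_{\mathbb L}^2+2\int_0^t\|S^{1/2}v_{t'}\|_{\mathbb L}^2\,dt'\le\bar F_T.\tag{9}$$
The following lemma is the key estimate.

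**Lemma 12.** *Let $h:=1/(2+24LT)$. For an integer $m\ge1$, let $P:=P_{m+1}+\dots+P_{2m}$. Then*
$$\sup_{t\le T}\|Pv_t\|_{\mathbb L}^2\le e^{-hm}\bar F_T,\qquad\int_0^T\|\Sigma^{1/2}Pv_t\|_{\mathbb L}^2\,dt\le(2+54LmT)\,e^{-hm}\bar F_T.$$

*Proof.* Set $\omega_0:=1$ and $\omega_j:=\exp(h(\min(j,2m)-1))$ for $j\ge1$. Let $W:=\sum_j\omega_jP_j$ and $u_t:=Wv_t$. Since $W$ fixes additive vectors, $u_0=v_0$ and
$$\frac d{dt}\|u_t\|_{\mathbb L}^2=2(v_t,b)-2(u_t,WSW^{-1}u_t).$$
Both $\Sigma$ and $M$ commute with $W$. By Lemma 8,
$$(u_t,WSW^{-1}u_t)-(u_t,Su_t)=\sum_j\Big(\frac{\omega_{j+1}}{\omega_j}+\frac{\omega_j}{\omega_{j+1}}-2\Big)(P_{j+1}u_t,BP_ju_t)=\vartheta\sum_{j=1}^{2m-1}(P_{j+1}u_t,BP_ju_t).$$
Here $\vartheta:=2(\cosh h-1)$, and $\vartheta\le\frac87h^2\le1$ because $h\le1/2$.

Put $s_t:=\|S^{1/2}u_t\|_{\mathbb L}$ and $c_t:=\sqrt{3Lm}\,\|u_t\|_{\mathbb L}$. By Lemma 8 and Cauchy–Schwarz, the last sum has absolute value at most $c_t\|\Sigma^{1/2}P_{\le2m}u_t\|_{\mathbb L}$. By Lemma 11, this is at most $c_t(s_t+3c_t)$. Using $2\vartheta c_ts_t\le s_t^2+\vartheta c_t^2$, we obtain
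$$\frac d{dt}\|u_t\|_{\mathbb L}^2+s_t^2\le2|(v_t,b)|+7\vartheta c_t^2\le2|(v_t,b)|+24h^2Lm\|u_t\|_{\mathbb L}^2.$$
Since $24hLT\le1$, Grönwall's inequality gives
$$\|u_t\|_{\mathbb L}^2+\int_0^ts_{t'}^2\,dt'\le e^{hm}\bar F_T\qquad(t\le T).$$

For $j>m$ we have $\omega_j\ge e^{hm}$. Therefore $\|Pv_t\|_{\mathbb L}^2\le e^{-2hm}\|u_t\|_{\mathbb L}^2$ and, by Lemma 11,
$$\|\Sigma^{1/2}Pv_t\|_{\mathbb L}^2\le e^{-2hm}\|\Sigma^{1/2}P_{\le2m}u_t\|_{\mathbb L}^2\le e^{-2hm}\big(2s_t^2+54Lm\|u_t\|_{\mathbb L}^2\big).$$
Both claims follow. ∎

**Lemma 13.** *With probability at least $1-\delta$, for all integers $T\ge1$,*
$$J_T:=\int_0^T\|v_t\|_{I+\Sigma}^2\,dt\le C\,\Gamma\,T^3(F_T+\bar F_T).$$

*Proof.* Fix $T$, let $h$ be as in Lemma 12, and use (7) with $m:=\lceil(\ell+T)/h\rceil$. Then $hm\ge2$ and $m\le48(1+L)\ell T^2$, so $r\le9600\,\Gamma T^2$. By (8) and (9),
$$J_T\le3rTF_T+Z_T,\qquad Z_T:=\int_0^T\|\Pi A^{1/2}v_t\|^2\,dt.$$

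We bound $\mathbb EZ_T$ by splitting $v_t$ at degree $m$. For the low degrees, Lemma 11 and (9) give
$$\int_0^T\|A^{1/2}P_{\le m}v_t\|_{\mathbb L}^2\,dt\le(1+36LmT+rT)\bar F_T\le2rT\bar F_T.$$
For the high degrees, apply Lemma 12 with $2^jm$ in place of $m$, for each $j\ge0$. Since $2+54L2^jmT+rT\le3\cdot2^jrT$,
$$\int_0^T\|A^{1/2}P_{>m}v_t\|_{\mathbb L}^2\,dt\le3rT\bar F_T\sum_{j\ge0}2^je^{-2^jhm}\le6rTe^{-hm}\bar F_T.$$
The last step uses $\sum_{q\ge1}qe^{-qhm}\le e^{-hm}/(1-e^{-2})^2$.

Apply Lemma 9 to the low part, and use $\|\Pi\|_{\rm op}\le1$ on the high part. This gives
$$\mathbb EZ_T\le\big(4\cdot4^{-m}+12e^{-hm}\big)rT\bar F_T\le16e^{-hm}rT\bar F_T.$$
By Markov's inequality, $Z_T\le16rT\bar F_T$ except with probability at most $e^{-hm}\le\delta e^{-1-T}$. A union bound over $T$ completes the proof. ∎

### B.2 Proof of Proposition 2

Integration by parts in $\dot v_t=b-Sv_t$ gives $\int_0^\infty e^{-t}v_t\,dt=G(v_0+b)$. By Jensen's inequality,
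$$\|G(v_0+b)\|_{I+\Sigma}^2\le\int_0^\infty e^{-t}\|v_t\|_{I+\Sigma}^2\,dt\le\sum_{T\ge1}e^{1-T}J_T.\tag{10}$$
In both parts we work on the event of Lemma 13.

(a) Take $v_0=\theta$ and $b=\sum_ig(x_i)\phi_i$. Then
$$2|\langle v_t,b\rangle|\le\|v_t\|_S^2+\sum_ig(x_i)^2.$$
It follows that $\frac d{dt}\|v_t\|^2\le\sum_ig(x_i)^2-\|v_t\|_S^2$, and hence $\int_0^T\|v_t\|_S^2\,dt\le TU$. Using the last display again gives $F_T\le2TU$, and so $\bar F_T\le2T\,\mathbb EU$. Thus $J_T\le C\Gamma T^4(U+\mathbb EU)$, and (10) proves the claim.

(b) Take $v_0=0$. By Cauchy–Schwarz, $F_T\le2\sqrt{TVJ_T}$. Since $b$ is additive, $(v_t,b)=(P_{\le1}v_t,b)$. Lemma 11 and (9) give
$$\int_0^T\|(I+\Sigma)^{1/2}P_{\le1}v_t\|_{\mathbb L}^2\,dt\le(T+1+36LT)\bar F_T\le36\,\Gamma T\bar F_T.$$
By Cauchy–Schwarz again, $\bar F_T\le2(36\,\Gamma T^2\bar F_T\,\mathbb EV)^{1/2}$, so $\bar F_T\le144\,\Gamma T^2\,\mathbb EV$. Lemma 13 now gives
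$$J_T\le C\Gamma T^3\big(\sqrt{TVJ_T}+\Gamma T^2\,\mathbb EV\big).$$
Solving for $J_T$ yields $J_T\le C\Gamma^2T^7(V+\mathbb EV)$, and (10) proves the claim. ∎

### B.3 Proof of Theorem 3

We use the inequality of Hsu, Kakade and Zhang (2012). If $\mathbb E\exp(a^\top\varepsilon)\le\exp(\sigma^2\|a\|_2^2/2)$ for all $a$, and $H$ is a fixed positive semi-definite matrix, then with probability at least $1-e^{-t}$,
$$\varepsilon^\top H\varepsilon\le\sigma^2\Big(\operatorname{tr}H+2\sqrt{t\operatorname{tr}(H^2)}+2t\|H\|_{\rm op}\Big)\le\sigma^2\Big(\sqrt{\operatorname{tr}H}+\sqrt{2t\|H\|_{\rm op}}\Big)^2.\tag{11}$$

Take $z_i=x_i$, $\theta_0:=f_0/\sqrt\zeta$ and $g:=f^\star-f_0$. Then $\hat\theta-\theta_0=w+w'$, where
$$w:=G\Big(-\theta_0+\sum_ig(x_i)\phi_i\Big),\qquad w':=G\sum_i\varepsilon_i\phi_i.$$
Therefore
$$nR(\hat f)\le3nR(f_0)+3\|w\|_\Sigma^2+3\|w'\|_\Sigma^2.$$
Proposition 2(a) gives $\|w\|_\Sigma^2\le C\Gamma\mathcal A_n(f_0)$, because $U+\mathbb EU\le2\mathcal A_n(f_0)$.

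Next, $\|w'\|_\Sigma^2=\varepsilon^\top H\varepsilon$ with $H_{ij}:=\langle G\phi_i,\Sigma G\phi_j\rangle$. The non-zero eigenvalues of $H$ are those of $\Sigma^{1/2}GSG\Sigma^{1/2}\preceq\Sigma^{1/2}G\Sigma^{1/2}$. So $\operatorname{tr}H\le\operatorname{tr}(\Sigma G)$, and $\|H\|_{\rm op}\le\Lambda$ on the event of Lemma 10. Applying (11) conditionally on the inputs gives
$$\|w'\|_\Sigma^2\le2\sigma^2\operatorname{tr}(\Sigma G)+4\sigma^2\Lambda\ell.$$
For $u\ge0$ we have $\ell\log(1+u)\le\ell\sqrt u\le(\ell^2+u)/2$. On the event of Proposition 1, this gives
$$\Lambda\ell\le2\ell+300L\ell^2+100L\,\bar d_{1+3L}\le2\ell+300L\ell^2+1200L(\gamma+\ell),$$
and also $\operatorname{tr}(\Sigma G)\le8(1+3L)(\gamma+\ell)$.

We have used four events, each of probability at least $1-\delta$. Replacing $\delta$ by $\delta/4$ changes $\ell$ by at most a factor of three. This proves the bound on $R(\hat f)$, and (4) gives the bound for the posterior. ∎

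**Comparison with (2).** Let the inputs be deterministic and $f_0=f^\star$, and put $u:=2\sigma^2\eta<1$. The denominator in (2) is at most $n(\eta-\beta)(1-u)$. Flynn's Proposition 3 gives $2\gamma_n(2\eta\alpha,2\beta\alpha)\ge d_n(\zeta)(\eta-\beta)/\eta$. So the right-hand side of (2) is at least
$$\frac{d_n(\zeta)+\frac1{2\alpha}\|f^\star\|_{\mathcal H}^2+2\log\frac1\delta}{n\eta(1-u)}.\tag{12}$$
By (1), the bound of Theorem 3 with $L=0$ is at most $C$ times (12) when $\delta\le1/e$.

For explicit constants, note that here $\Sigma=S$. Hence $\|w\|_\Sigma\le\|\theta_0\|/2$, $\operatorname{tr}H\le d_n(\zeta)$ and $\|H\|_{\rm op}\le1$. Then (4) and (11) give the standard bound
$$\int R\,dQ_{n,\eta,\alpha}\le\frac1{n\eta}\Big(\frac{1+3u}2\,d_n(\zeta)+\frac3{8\alpha}\|f^\star\|_{\mathcal H}^2+3u\log\frac1\delta\Big)$$
with probability at least $1-\delta$. This is at most $3/4$ of (12), since $(1+3u)(1-u)\le4/3$ and $u(1-u)\le1/4$.

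### B.4 Proof of Theorem 4

We use the following consequence of Talagrand's inequality (Bousquet, 2002). Let $Y_i$ be i.i.d. centred vectors in a separable Hilbert space. Suppose that $\|Y_i\|\le c$ and $\sum_i\mathbb E\langle v,Y_i\rangle^2\le\nu$ for all unit vectors $v$. Then, with probability at least $1-e^{-t}$,
$$\Big\|\sum_iY_i\Big\|\le C\Big(\mathbb E\Big\|\sum_iY_i\Big\|+\sqrt{\nu t}+ct\Big).$$

Take $z_i=(x_i,y_i)$, $\theta_\zeta:=f_\zeta/\sqrt\zeta$ and $u_i:=(y_i-f_\zeta(x_i))\phi_i$. The first-order condition for $f_\zeta$ is $\theta_\zeta=\sum_i\mathbb Eu_i$. Hence $\hat\theta-\theta_\zeta=Gb$ for the additive vector $b:=\sum_i(u_i-\mathbb Eu_i)$.

The vectors $Y_i:=(I+\Sigma)^{-1/2}(u_i-\mathbb Eu_i)$ satisfy the hypotheses above with $c=2a\sqrt L$ and $\nu=a^2$. Also $V=\|\sum_iY_i\|^2$ has mean at most $a^2\bar d_1$. With probability at least $1-\delta$, therefore,
$$V+\mathbb EV\le Ca^2(\bar d_1+\ell+L\ell^2).$$
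On the event of Proposition 1, $\bar d_1\le(1+3L)\bar d_{1+3L}\le36\,\Gamma(\gamma+\ell)$. Thus $V+\mathbb EV\le Ca^2\Gamma(\gamma+\ell)$. Proposition 2(b) gives
$$n\|\hat f-f_\zeta\|^2_{L^2(\rho)}\le C\Gamma^3a^2(\gamma+\ell).$$
Add the posterior variance as in (4), bound it by Proposition 1, and replace $\delta$ by $\delta/3$. ∎

### B.5 Proof of Proposition 5

We use the inequality $1-p\ge e^{-2p}$ for $p\in[0,1/2]$.

(a) Let each input equal $\sqrt\kappa$ with probability $t/(2n)$, and $0$ otherwise. All inputs are zero with probability at least $e^{-t}$. On this event, the data have the same law under both targets. The value $\tilde f(\sqrt\kappa)$ is at distance at least $a\sqrt\kappa$ from one of $\pm a\sqrt\kappa$. So for one of the two targets, $nR(\tilde f)\ge\kappa ta^2/2$ with conditional probability at least $1/2$. Both targets have norm $a$.

(b) Put $L':=\min(L,1)$, $j:=\lceil1/L'\rceil$ and $\mu:=t/6$. Then $1\le jL'\le2$ and $j\le\mu\le n/6$. Let each input equal $-\sqrt{L'/\zeta}$ with probability $j/n$, equal $\sqrt\kappa$ with probability $\mu/n$, and equal $0$ otherwise.

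The first value occurs exactly $j$ times, and the second never occurs, with probability
$$\binom nj\Big(\frac jn\Big)^j\Big(1-\frac{j+\mu}n\Big)^{n-j}\ge e^{-4\mu}.$$
On this event $S=jL'\in[1,2]$. Conditionally on the inputs, $\hat\theta$ is then a centred Gaussian with variance $\sigma^2S/(1+S)^2\ge2\sigma^2/9$.

For a standard normal $Z$ and $\mu\ge1$, we have $\mathbb P(Z^2\ge\mu)\ge(2\pi\mu)^{-1/2}e^{-\mu/2}\ge e^{-2\mu}$. Since $\Sigma\ge\mu L$, with probability at least $e^{-6\mu}=e^{-t}$,
$$nR(\hat f)=\Sigma\,\hat\theta^2\ge\tfrac29\sigma^2L\mu^2=\frac{\sigma^2Lt^2}{162}.\qquad\blacksquare$$

## Appendix C. Rates of Convergence

### C.1 Proof of Proposition 6

Project each $k(x_i,\cdot)$ onto the span of the leading $D$ eigenvectors of $\Sigma$ and onto its orthogonal complement. This splits $K_n=K^\parallel+K^\perp$ into two Gram matrices, with $\operatorname{rank}K^\parallel\le D$ and $\mathbb E\operatorname{tr}K^\perp=n\sum_{j>D}\xi_j$. We have
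$$\det(I+\zeta K_n)\le\det(I+\zeta K^\parallel)\det(I+\zeta K^\perp),\qquad\det(I+\tfrac\zeta2K_n)\ge2^{-D}\det(I+\zeta K^\parallel).$$
By Hadamard's inequality, $e^{2\gamma}\le2^D\prod_i(1+\zeta K^\perp_{ii})$. The factors are independent, so
$$\mathbb Ee^{2\gamma}\le2^D\exp\Big(n\zeta\sum_{j>D}\xi_j\Big).$$
Markov's inequality proves the claim. ∎

### C.2 Proof of Corollary 7

In both cases $L\le2\eta\kappa$. Theorem 3 with $f_0=f^\star$ gives
$$n\int R\,dQ_{n,\eta,\alpha}=O\big(\gamma+\ell+\alpha\ell^2+1/\alpha\big).$$
We apply this bound and Proposition 6, each with $\delta/2$.

For (a), take $D=\lceil n^{1/(1+p)}\rceil$. Then $n\zeta\sum_{j>D}\xi_j=O(n\alpha D^{1-p})=O(D)$, so $\gamma=O(n^{1/(1+p)}+\ell)$.

For (b), we have $\sum_{j>D}\xi_j=O(\exp(-c'D^q/2))$. Take $D=\lceil(2\log(n)/c')^{1/q}\rceil$. Then $n\zeta\sum_{j>D}\xi_j=O(1)$, so $\gamma=O(\log^{1/q}n+\ell)$. ∎
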